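# On the Exact Topological Condition for Transient Control in Leader-follower Networks with a Common Performance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider first-order formation control on a connected undirected graph, where all edges share one decreasing performance bound and only the leaders apply prescribed performance control. Chen and Dimarogonas (2023) state that a cycle-counting condition is necessary and sufficient for reaching the formation within the bound. That equivalence is false as stated: a six-agent network disproves necessity. We prove a corrected equivalence by a short two-point maximum principle. Some bound and controller work for all initial states inside the bound if and only if the Ollivier curvature between any two followers is nonnegative. The same argument proves that the original condition is sufficient, provided the bound is suitably chosen and the gain may depend on the initial margin. Examples show why these qualifications are needed.

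**Keywords:** Leader-follower network, prescribed performance control, Ollivier curvature, maximum principle.

## 1 Introduction

Prescribed performance control (PPC) keeps an error inside a shrinking bound by a feedback that grows without limit near that bound (Bechlioulis & Rovithakis 2008). In a leader-follower network only some agents apply this feedback. The others run a consensus protocol and know nothing about the bound, so feasibility depends on the graph and on where the leaders are placed.

Gustavi et al. (2010) gave sufficient conditions for maintaining connectivity in such networks. Chen & Dimarogonas (2019, 2020b) treated PPC on trees by Lyapunov methods, and Chen & Dimarogonas (2020a) proposed necessary conditions for graphs with cycles. Theorem 2 of Chen & Dimarogonas (2023), called *Theorem CD* below, asserts a necessary and sufficient condition for general graphs. Its argument distinguishes cycles by length, evaluates worst-case velocities, and refers to earlier work for the closed-loop analysis along paths. We know of no later proof or correction.

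A separate line of work concerns the curvature of graphs (Ollivier 2009, Lin et al. 2011). Münch & Wojciechowski (2019) expressed this curvature through the Laplacian and through transport plans, and showed that it governs Lipschitz constants under the heat equation. Münch (2019) combined optimal plans with concave functions of the distance. Comparing a solution at two points with a function of their distance is the modulus of continuity method, used for example by Andrews & Clutterbuck (2011) and, on graphs, by Jarret & Jordan (2015).

We borrow these tools. The added ingredient is a comparison function whose slack grows geometrically with distance. With it, one first-contact argument handles both the linear followers and the singular leader feedback. It needs no graph decomposition, Lyapunov function or separate analysis of paths.

Theorem CD cannot be proved at full strength, because it is false. For a bound common to all edges, our results are:

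i) A corrected necessary and sufficient condition for some design to work from every initial state inside the bound (Theorem 2).

ii) The sufficiency half of Theorem CD, with a suitably chosen bound and a gain depending on the initial margin. We also prove the full equivalence for a class of graphs containing all trees whose leaves are followers (Theorem 3).

iii) A counterexample to the necessity half, and a counterexample to the sufficiency half when one design must serve all initial states (Section 5).

## 2 Preliminaries and Problem Statement

### 2.1 Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge2$ vertices, each a leader or a follower. Write $d$ for the graph distance, $i\sim j$ for adjacency, and
$$\Delta f(i)=\sum_{j\sim i}(f_j-f_i)$$
for the negative of the graph Laplacian. A vector $f\in\mathbb R^{\mathcal V}$ is *Lipschitz* if $f_i-f_j\le d(i,j)$ for all $i,j$. A *geodesic* is a shortest path.

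An *FLF path* joins two distinct followers and has only leaders in its interior. An edge between two followers counts as an FLF path. A leader is *idle* if its component in the subgraph induced by the leaders is adjacent to exactly one follower.

The only outside result we need is duality for the assignment problem (Kuhn 1955). For every real square matrix $(c_{rq})$ there are a permutation $\pi$ and numbers $\phi_r,\chi_q$ such that $\phi_r-\chi_q\le c_{rq}$, with equality when $q=\pi(r)$.

### 2.2 System Description and Proposed Control

Let $x_i\in\mathbb R$ be the position of agent $i$ minus its desired position. The formation is *achieved* if $x_i-x_j\to0$ for all $i,j$.

Fix $\rho_0>0$. A *performance function* is a smooth, positive, strictly decreasing $\rho$ on $[0,\infty)$ with $\rho(0)=\rho_0$. Its rate is $\alpha=-\dot\rho/\rho$. The state is *inside* at time $t$ if
$$|x_i-x_j|<\rho(t)\qquad\text{whenever } i\sim j. \tag{1}$$
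All edges share $\rho$, as in the worst-case arguments and simulations of Chen & Dimarogonas (2023).

The closed loop is $\dot x=\Delta x+u$, where $u_i=0$ for followers and
$$u_i=-\frac1\rho\sum_{j\sim i}g_{ij}\,\psi\Big(\frac{x_i-x_j}{\rho}\Big),\qquad \psi=TT', \tag{2}$$
for leaders. This is their PPC law with each edge error measured from the leader. Here $g_{ij}=g_{ji}>0$ are gains, and $T:(-1,1)\to\mathbb R$ is smooth and strictly increasing with $T(0)=0$.

The *standard* transformation is $T(r)=\ln\frac{1+r}{1-r}$. In that case $\psi$ is odd and increasing, $\psi(r)\to\infty$ as $r\to1$, and $r\psi(r)\ge4r^2$. Moreover,
$$(1-r)\psi(r)=\frac{2T(r)}{1+r}\quad\text{is increasing on }[0,1), \tag{3}$$
because $(1+r)T'(r)=2/(1-r)>T(r)$.

A *design* is a choice of $\rho$, $T$ and gains. It *succeeds from* $x(0)$ if the solution exists for all $t\ge0$, stays inside and achieves the formation. It is *universal* if it succeeds from every initial state inside.

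### 2.3 Problem Statement

We first recall the condition of Theorem CD. Let $\mathcal G^\star$ be the subgraph induced by the followers and the leaders lying on FLF paths. For an FLF path $P$ of length $k$, let $\mathfrak N(P)$ be the set of edges of $\mathcal G^\star$ that meet an end of $P$ and are not in $P$.

The "complete decomposition" of Chen & Dimarogonas (2023) selects a family $\mathcal Y$ of cycles of $\mathcal G^\star$ containing $P$. No two of them share an edge of $\mathfrak N(P)$, and this is the only property of the selection that we use. Let $F$ be the set of edges of $\mathfrak N(P)$ on no selected cycle, and put
$$S(P)=\sum_{C\in\mathcal Y}\min(|C|-2k-2,\,2)+|F|.$$

> **Condition (C).** For every FLF path $P$, either some $C\in\mathcal Y$ has $|C|<2k$, or $S(P)\le2$.

The cases $k=1$ and $k\ge2$ are their conditions (9) and (10). Theorem CD asserts that (C) is necessary and sufficient for a successful design to exist. It does not say whether the design may depend on the initial state, so we address both readings.

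**Problem 1.** Characterize the graphs that admit a universal design, and determine what (C) guarantees.

## 3 Necessary Conditions on Graph Topology

The relevant quantity is the largest speed at which two maximally separated followers can move further apart.

**Definition 1** (Drift). For vertices $a\ne b$ at distance $k$,
$$\gamma(a,b)=\max\{\Delta f(a)-\Delta f(b):\ f\text{ Lipschitz},\ f_a-f_b=k\}.$$

By Theorem 2.1 of Münch & Wojciechowski (2019), $-\gamma(a,b)/k$ is the Ollivier curvature of the pair for the unnormalized Laplacian. We use this only as a name.

**Definition 2** (Pairing). A *pairing* for $a,b$ is a list of pairs $(i,j)\neq(a,b)$, where $i$ is $a$ or a neighbour of $a$, and $j$ is $b$ or a neighbour of $b$. Each neighbour of $a$ must occur exactly once as a first entry, and each neighbour of $b$ exactly once as a second entry. The *cost* of the pairing is $\sum(d(i,j)-k)$.

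A pairing has at most $2n$ pairs, and every vector $f$ satisfies
$$\Delta f(a)-\Delta f(b)=\sum_{(i,j)}\big[(f_i-f_j)-(f_a-f_b)\big]. \tag{4}$$

The next lemma is known; compare Münch & Wojciechowski (2019, Proposition 2.4) and Münch (2019, Theorem 2.1.2). We include a proof.

**Lemma 1.**

(a) *The drift $\gamma(a,b)$ is the least cost of a pairing, and hence an integer. Some pairing of least cost contains a pair at distance $k-1$.*

(b) *If $\gamma\le0$ for the ends of every geodesic FLF path, then $\gamma\le0$ for all pairs of followers.*

**Proof.** (a) By (4), every cost is at least $\gamma(a,b)$.

For the reverse inequality, let $M=\deg a+\deg b+1$. List the neighbours of $a$, padded with copies of $a$, as $A_1,\dots,A_M$. Define $B_1,\dots,B_M$ from $b$ in the same way. Apply assignment duality to $d(A_r,B_q)$ and set
$$f_v=\min_q\,(\chi_q+d(v,B_q)).$$
Then $f$ is Lipschitz, $f_{A_r}\ge\phi_r$ and $f_{B_q}\le\chi_q$. Hence $f_i-f_j=d(i,j)$ on each matched pair $(A_r,B_{\pi(r)})$. There are $\deg b+1$ copies of $a$, so one of them is matched with $b$, and $f_a-f_b=k$. Deleting the pairs $(a,b)$ leaves a pairing, whose cost by (4) is $\Delta f(a)-\Delta f(b)\le\gamma(a,b)$.

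Now take $c\sim a$ with $d(c,b)=k-1$. If its partner $j$ is not $b$, replace $(c,j)$ by $(c,b)$ and $(a,j)$. The cost changes by $d(a,j)-1-d(c,j)\le0$.

(b) If $c$ is an interior vertex of a geodesic from $a$ to $b$, any $f$ admissible for $(a,b)$ in Definition 1 is admissible for $(a,c)$ and $(c,b)$. Thus $\gamma(a,b)\le\gamma(a,c)+\gamma(c,b)$. Split a geodesic at its followers. ∎

A positive drift at the boundary does not immediately give a violation, because nearby leaders may react arbitrarily fast. The following proof takes this into account.

**Theorem 1.** *If a design is universal, then all distinct followers $a,b$ satisfy*
$$\gamma(a,b)+d(a,b)\,\alpha(0)\le0 .$$

**Proof.** Suppose the inequality fails for $a,b$, and let $k=d(a,b)$. Let $I$ be the set of vertices on geodesics from $a$ to $b$. Call an edge *outer* if it has an end outside $I$. Put
$$h_v=\frac{k\,d(v,b)}{d(v,a)+d(v,b)}.$$
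If $i\sim j$ have distances $(p,q)$ and $(p',q')$ to $(a,b)$, then
$$|h_i-h_j|=\frac{k\,|q(p'-p)-p(q'-q)|}{(p+q)(p'+q')}\le\frac{k}{p'+q'}.$$
So $h$ is Lipschitz, $h_a-h_b=k$, and $|h_i-h_j|<1$ on outer edges. Take a convex combination of a maximizer in Definition 1 with $h$, giving $h$ a small positive weight. The result $f$ has these three properties and satisfies $\Delta f(a)-\Delta f(b)+k\alpha(0)>0$.

By continuity there are $r,\mu>0$ such that, on $\Omega=\{t\le r,\ \|x-\rho_0f\|_\infty\le r\}$,
$$\Delta x(a)-\Delta x(b)-k\dot\rho\ge\mu,\qquad |x_i-x_j|\le(1-\mu)\rho\ \text{ on outer edges}.$$
On $\Omega$, the followers and the vertices outside $I$ therefore have speed at most some constant $K>0$.

Start from $x(0)=(1-\delta)\rho_0f$ with small $\delta>0$. This state is inside, so the solution stays inside. For $v\in I$ it follows that
$$x_a-\rho_0d(a,v)\le x_v\le x_b+\rho_0d(v,b),$$
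which is the same as
$$x_a-\rho_0f_a\le x_v-\rho_0f_v\le x_b-\rho_0f_b .$$
Hence $\|x(t)-\rho_0f\|_\infty\le\delta\rho_0\|f\|_\infty+Kt$ while the solution remains in $\Omega$. For all small $\delta$, it thus remains there until $t_1=\min(r,r/(2K))$. At that time
$$x_a-x_b-k\rho\ge\mu t_1-\delta k\rho_0,$$
which is positive for small $\delta$. This contradicts (1), summed along a geodesic. ∎

## 4 Necessary and Sufficient Conditions on Graph Topology

Let $g_-$ and $g_+$ be the smallest and largest gains. For the standard $T$, choose $\varepsilon>0$ so small that
$$8n\varepsilon g_+\le g_-,\qquad g_-\psi(1-\varepsilon)\ge6n\rho_0^2. \tag{5}$$
Then choose a performance function with
$$\alpha(t)\le\varepsilon^{n+1}(1-e^{-t})^n . \tag{6}$$
Such functions exist: take $\rho=\rho_0\exp(-\int_0^t\alpha)$ with $\alpha$ smooth, positive for $t>0$, and obeying (6). The limit of $\rho$ can be zero or positive.

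**Theorem 2.** *A universal design exists if and only if*
$$\gamma(a,b)\le0\quad\text{for the ends }a,b\text{ of every geodesic FLF path.} \tag{7}$$
*Under (7), the standard $T$, arbitrary positive gains and any $\rho$ chosen by (5)–(6) form a universal design.*

**Proof.** We begin with sufficiency. Take $\theta\in(0,1)$ such that all initial edge errors are at most $\theta\rho_0$ in absolute value. Put
$$s_0=\min\Big(\varepsilon,\frac{1-\theta}2\Big),\qquad s(t)=\varepsilon-(\varepsilon-s_0)e^{-t}.$$
Define
$$\sigma_0=0,\qquad\sigma_k=s^{\,n-k}\quad(1\le k\le n),\qquad\omega_k=k-\sigma_k .$$
Both $\sigma_k$ and $\omega_k$ increase with $k$, and $\sigma_k=s\sigma_{k+1}\le\varepsilon$ for $1\le k<n$. For these $k$ we have $\dot\sigma_k\le n\varepsilon\sigma_{k+1}$. Since $s\ge\varepsilon(1-e^{-t})$, (6) gives $\alpha\le\varepsilon s^n\le\varepsilon\sigma_{k+1}$. Therefore
$$\frac1\rho\frac{d}{dt}(\rho\,\omega_k)=-\alpha\omega_k-\dot\sigma_k\ge-2n\varepsilon\sigma_{k+1}\ge-\tfrac14\sigma_{k+1}. \tag{8}$$

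We claim that, as long as the solution exists,
$$x_i-x_j<\rho\,\omega_{d(i,j)}\qquad\text{for all }i\ne j. \tag{9}$$
This holds at $t=0$ by the choice of $s_0$. Suppose it first fails at time $\tau$, for a pair $(a,b)$ at distance $k$. At that time $y=x/\rho$ satisfies
$$y_a-y_b=\omega_k,\qquad y_i-y_j\le\omega_{d(i,j)}\ \text{ for all }i,j. \tag{10}$$
Because this is a first contact, (8) gives
$$(\dot x_a-\dot x_b)/\rho\ge-\tfrac14\sigma_{k+1}. \tag{11}$$

*Case 1: $a$ and $b$ are followers.* By Lemma 1 there is a pairing of cost $\gamma=\gamma(a,b)\le0$ whose distances $k_1,k_2,\dots$ include $k-1$. So either $\gamma\le-1$ or some $k_r$ exceeds $k$. In both cases $\gamma-\sum_r\sigma_{k_r}\le-\sigma_{k+1}$. By (4) and (10),
$$\frac{\dot x_a-\dot x_b}{\rho}\le\sum_r(\omega_{k_r}-\omega_k)\le\gamma-\sum_r\sigma_{k_r}+2n\sigma_k\le-\tfrac34\sigma_{k+1}. \tag{12}$$
This contradicts (11).

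*Case 2: at least one of $a,b$ is a leader.* Suppose $a$ is a leader. Comparing each neighbour $j$ of $a$ with $b$ in (10) gives
$$y_j-y_a\le\omega_{k+1}-\omega_k\le1-\tfrac12\sigma_{k+1}.$$
A neighbour $c$ with $d(c,b)=k-1$ satisfies
$$y_a-y_c\ge\omega_k-\omega_{k-1}\ge1-\sigma_k .$$
By (3), $\psi(1-\frac12\sigma_{k+1})\le2s\,\psi(1-\sigma_k)$. The pull towards $c$ thus outweighs all the other edges:
$$\rho u_a\le-(g_--2nsg_+)\,\psi(1-\sigma_k)\le-\tfrac12g_-\psi(1-s).$$
Symmetrically, $\rho u_b\ge\frac12g_-\psi(1-s)$ if $b$ is a leader. Followers have zero input, and $|\Delta x(i)|\le n\rho$ for every $i$. Hence (5) gives
$$\frac{\dot x_a-\dot x_b}{\rho}\le2n-\frac{g_-\psi(1-s)}{2\rho_0^2}\le-n, \tag{13}$$
which again contradicts (11).

This proves (9). Every edge therefore satisfies $|x_i-x_j|\le(1-s_0^n)\rho$. The inputs are bounded on finite time intervals, so the solution is global and stays inside.

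If $\rho\to0$, the formation is achieved by (1). Otherwise the closed loop reads $\dot x_i=\sum_{j\sim i}w_{ij}(t)(x_j-x_i)$ with $1\le w_{ij}\le W$ for a constant $W$. Its transition matrix over any unit time interval is stochastic. It dominates $e^{-nW}\exp(\mathbb A)$ entrywise, where $\mathbb A$ is the adjacency matrix, and this matrix is positive by connectedness. So $\max_ix_i-\min_ix_i$ contracts by a fixed factor in each unit of time, and the formation is achieved.

Necessity follows from Theorem 1, since $\alpha(0)\ge0$. ∎

The flat start imposed by (6) cannot be avoided when two followers have zero drift, by Theorem 1. When all drifts are negative, the same proof identifies the threshold rate.

**Corollary 1.** *Suppose there are at least two followers, and let $\kappa$ be the minimum of $-\gamma(a,b)/d(a,b)$ over pairs of followers. If $\sup\alpha<\kappa$, then the standard $T$ with any positive gains gives a universal design. If $\alpha(0)>\kappa$, no design with this $\rho$ is universal.*

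**Proof.** Repeat the proof above with a small constant $s$. The right side of (11) becomes $-k\alpha$. In Case 1, the middle estimate in (12) is at most $-k\kappa+2ns$. In Case 2, the first estimate in (13) tends to $-\infty$ as $s\to0$. Both are below $-k\sup\alpha$ for small $s$. The second assertion is Theorem 1. ∎

For $\rho(t)=(\rho_0-\rho_\infty)e^{-lt}+\rho_\infty$ we have $\sup\alpha=\alpha(0)=l(1-\rho_\infty/\rho_0)$. Corollary 1 thus decides every such bound except at equality.

We now return to Condition (C). Let $\mathcal G^\circ$ be $\mathcal G$ with its idle leaders deleted, and let $\gamma^\circ$ be its drift. Each deleted component is attached at a single vertex, so the remaining distances are unchanged. Idle leaders lie on no FLF path, whereas every non-idle leader adjacent to a follower lies on one. Hence $\mathcal G^\star\subseteq\mathcal G^\circ$, and each follower has the same neighbours in these two graphs.

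**Lemma 2.** *Condition (C) implies $\gamma^\circ(a,b)\le0$ for all distinct followers $a,b$.*

**Proof.** By Lemma 1(b), it suffices to treat the ends of a geodesic FLF path $P$, of length $k$. No cycle containing $P$ is shorter than $2k$, so (C) gives $S(P)\le2$.

Let $f$ be Lipschitz on $\mathcal G^\circ$ with $f_a-f_b=k$, and consider the terms of $\Delta f(a)-\Delta f(b)$. The two terms along $P$ equal $-1$ each. An edge of $F$ contributes at most $1$. A cycle $C\in\mathcal Y$ uses two edges $ai,bj\in\mathfrak N(P)$ and joins $i$ to $j$ in $|C|-k-2$ steps. These two edges contribute
$$f_i-f_j-k\le\min(|C|-2k-2,\,2).$$
Summing gives $\gamma^\circ(a,b)\le S(P)-2\le0$. ∎

**Theorem 3.**

(a) *If (C) holds and there are no idle leaders, the designs of Theorem 2 are universal.*

(b) *Suppose (C) holds. Take the standard $T$, and choose $\rho$ by (5)–(6) for unit gains. For each $\theta\in(0,1)$ and all sufficiently large $g$, the design with all gains equal to $g$ succeeds from every state whose edge errors are at most $\theta\rho_0$ in absolute value.*

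(c) *Suppose there are no idle leaders and every cycle has length at least $2\ell+4$, where $\ell$ is the greatest length of an FLF path. Then a universal design exists if and only if (C) holds. This covers all trees whose leaves are followers.*

**Proof.** (a) Combine Lemma 2 with Theorem 2.

(b) The same $\varepsilon$ satisfies (5) for every common gain $g\ge1$. Run the proof of Theorem 2 on $\mathcal G$. Only Case 1 changes. We use a pairing in $\mathcal G^\circ$, so (12) acquires the extra term
$$e=\sum_{l\sim a,\ l\text{ idle}}(y_l-y_a)-\sum_{l\sim b,\ l\text{ idle}}(y_l-y_b).$$
Since $\sigma_{k+1}\ge s_0^n$, it suffices to show $|e|<s_0^n/2$ at time $\tau$.

For two followers, the gap in (9) starts at no less than $\rho_0(1-\theta)/2$ and decreases at a rate of at most $3n\rho_0$. So $\tau\ge t_1=(1-\theta)/(6n)$, whatever the gain.

Let $\mathcal K$ be an idle component attached to a follower $v$, and put $z=(x_l-x_v)_{l\in\mathcal K}$. Sum over the edges meeting $\mathcal K$, using $r\psi(r)\ge4r^2$ and then Cauchy–Schwarz along paths to $v$:
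$$\sum_{l\in\mathcal K}z_l\dot x_l\le-\frac{4g}{\rho_0^2}\sum_{ij}(x_i-x_j)^2\le-\lambda\|z\|_2^2,\qquad\lambda=\frac{4g}{n^2\rho_0^2}.$$
Also $|\dot x_v|\le n\rho$ and $\alpha\le1$. Thus $\zeta=\|z\|_2/\rho$ satisfies $\zeta(0)\le n^2$, and $\dot\zeta\le-(\lambda-1)\zeta+n^2$ wherever $\zeta>0$. For $\lambda>1$ we obtain
$$|e|\le n^3\Big(e^{-(\lambda-1)t_1}+\frac1{\lambda-1}\Big),$$
which is below $s_0^n/2$ for large $g$.

(c) Sufficiency is (a). For necessity, let $P$ be an FLF path of length $k$ with ends $a,b$. Each selected cycle contributes $2$ to $S(P)$, so $S(P)=\deg a+\deg b-2$.

The subgraph $H=P\cup\mathfrak N(P)$ is a tree of diameter at most $k+2$. Its distances agree with $d$, since a shortcut would create a cycle of length at most $2k+3$. Let $f$ take the values $k,\dots,0$ along $P$, the value $k+1$ at the other neighbours of $a$, and $-1$ at the other neighbours of $b$. Extend it to a Lipschitz vector by $f_v=\min_{w\in H}(f_w+d(v,w))$. This shows $\gamma(a,b)\ge S(P)-2$, and Theorem 1 gives $S(P)\le2$.

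Finally, an idle component in a tree contains a leaf, so a tree whose leaves are followers has no idle leaders. ∎

## 5 Examples

**Example 1 (Condition (C) is not necessary).** Take the complete graph on $a_1,a_2,a_3,a_4,c$, and attach a sixth vertex $b$ to $c$. Let $c$ be the only leader, so that $\mathcal G^\star=\mathcal G$. The FLF path $P=a_1cb$ lies on no cycle and has three neighbouring edges. Hence $S(P)=3$ and (C) fails, however the cycles are selected.

On the other hand, $\Delta f(a_i)-\Delta f(a_j)=-5(f_{a_i}-f_{a_j})$, so $\gamma(a_i,a_j)=-5$. If $f$ is Lipschitz with $f_b=0$ and $f_{a_i}=2$, then $f_c=1$ and all $f_{a_j}\le2$. This gives $\gamma(a_i,b)=-2$, and therefore $\kappa=1$.

By Corollary 1, the standard $T$ with any gains is universal, for instance with $\rho(t)=15e^{-t}+0.1$. So the necessity half of Theorem CD fails whether or not the design may depend on the initial state. The count $S(P)$ overlooks that $a_2,a_3,a_4$ are no further from $b$ than $a_1$ is.

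**Example 2 (Condition (C) does not give a universal design).** Take a star whose centre $a$ is a follower and whose leaves are one follower $b$ and three leaders. Then $\mathcal G^\star$ is the single edge $ab$, and (C) holds. The vector with $f_b=0$, $f_a=1$ and value $2$ at the leaders gives $\gamma(a,b)\ge1$. By Theorem 1, no design is universal. The dependence of the gain on $\theta$ in Theorem 3(b) therefore cannot be removed.

**Example 3 (Platooning).** On a path graph, every pair of followers has $\gamma\le0$: the two terms along the geodesic contribute $-2$, and at most two further terms contribute at most $1$ each. Theorem 2 therefore applies for every choice of leaders.

Two adjacent interior followers have $\gamma=0$, as a linear $f$ shows. This occurs for vehicles 5 and 6 in the platoon of Chen & Dimarogonas (2023), which satisfies (C). Their exponential bound has $\alpha(0)>0$, so by Theorem 1 any fixed gains fail from some initial state inside. This does not conflict with their simulation, which uses one particular initial state.

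## 6 Conclusions

For a performance bound common to all edges, a universal PPC design exists exactly when all pairs of followers have nonpositive drift. The condition can be checked by one assignment problem for each pair joined by a geodesic FLF path. The cycle condition of Chen & Dimarogonas (2023) is not necessary in general, but it is sufficient with a suitable bound and a gain adapted to the initial margin. We have not characterized feasibility for edge-dependent bounds, or for gains that depend on the initial state.
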